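# A central limit theorem for the augmented IPW estimator at every aspect ratio: regularization bias, misspecification and rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Mukherjee, Sen and Sur proved a central limit theorem for the three-split cross-fit augmented inverse probability weighted (AIPW) estimator when $p/n\to\kappa$. They require correctly specified models and an unpenalized least squares outcome fit, which forces $\kappa<1/6$. For the same Gaussian design, we remove both restrictions. Both nuisance fits may carry ridge penalties, $\kappa$ may be any positive number, and the true regression functions may be nonlinear multi-index functions. We prove asymptotic normality with an explicit deterministic bias, an explicit variance and Kolmogorov error $O(n^{-1/2+\epsilon})$. For linear outcomes and a single-index propensity score with unknown link, an affine recalibration of the weights removes the bias on the $\sqrt n$ scale. In the linear–logistic model this gives confidence intervals for every $\kappa$, including $p>n$.

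## 1. Introduction

Adjusting for many covariates makes an observational study more credible, but it also makes the nuisance functions harder to estimate. If the number of covariates is comparable to the sample size and nothing is sparse, these functions cannot be estimated consistently. Classical theory then fails to describe the usual estimators of causal effects.

We observe $n$ independent copies of $(y,A,x)$, with outcome $y\in\mathbb R$, treatment $A\in\{0,1\}$ and covariates $x\in\mathbb R^p$. Under the standard identification conditions, the average treatment effect (ATE) is
$$\Delta=\mathbb E\{\mathbb E[y\mid A=1,x]-\mathbb E[y\mid A=0,x]\}.$$
The AIPW estimator [19] combines a fitted propensity score with a fitted outcome regression. It is usually computed with cross-fitting [6].

Jiang, Mukherjee, Sen and Sur [11] found its limit law when $p/n\to\kappa>0$. Their argument rests on the unbiasedness of least squares in a correct linear model. Given the covariates and treatments, the error caused by the fitted models is a centered Gaussian, so only the limit of its variance is needed. Least squares must exist in each arm of each of three folds, which requires $\kappa<1/6$.

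With a penalized or misspecified outcome fit, the estimator generally has a bias of constant order. This bias depends on the fitted coefficients, so their $n^{-1/2}$ fluctuations enter the limit law. First-order proportional asymptotics do not describe those fluctuations. We determine them here.

### 1.1. Our contributions

1. We prove a central limit theorem (CLT) for the cross-fit AIPW estimator for every $\kappa\in(0,\infty)$. Either ridge penalty may be zero when $\kappa$ is below the corresponding existence threshold.
2. Both working models may be wrong, and the noise may be non-Gaussian and heteroskedastic. The bias and variance are explicit integrals in fixed dimension.
3. We obtain the rate $n^{-1/2+\epsilon}$. This strengthens the CLTs of [11] even in their own setting.
4. We construct a calibrated AIPW estimator that is asymptotically normal around $\Delta$ for every $\kappa$, when the outcome is linear and the propensity score has a single index.

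**Organization:** Section 2 gives the setting and earlier work, and Section 3 states the results. Section 4 outlines the proof and Section 5 lists open questions. The appendices contain the proofs.

### 1.2. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(t)=1/(1+e^{-t})$. The variable $Z$ is an independent standard normal, with distribution function $\Phi$. Sums over $(a,b,c)$ run over the six permutations of $(1,2,3)$. The minimizer of $\tau\ell(\eta)+(\eta-\zeta)^2/2$ is $\operatorname{prox}_{\tau\ell}(\zeta)$. Primes on losses denote derivatives in $\eta$.

## 2. Setup

**(A1)** The covariates are $x_i\sim\mathcal N(0,I_p)$, and $\kappa_n=p/n\to\kappa\in(0,\infty)$. The sample is split into deterministic folds $S_1,S_2,S_3$, whose proportions $r_a=|S_a|/n$ have positive limits.

**(A2)** The law of $(A,y)$ given $x$ depends only on $z=V^\top x$. Here $V$ is an unknown $p\times d$ matrix with orthonormal columns, and $d$ is fixed. The law of $(z,A,y)$ may vary with $n$. It converges weakly, and $\sup_n\mathbb E|y|^r<\infty$ for every $r$. For each $n$ and in the limit, $\pi_t(z)=\mathbb P(A=t\mid z)$ is almost surely positive for $t=0,1$, and in neither arm is $y$ almost surely an affine function of $z$.

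Let $m_t(z)=\mathbb E[y\mid A=t,z]$, assumed integrable, so that $\Delta=\mathbb E[m_1(z)-m_0(z)]$. After rescaling $x$ by $\sqrt n$, the model of [11] is the *linear–logistic model*
$$\mathbb P(A=1\mid x)=\sigma(x^\top\beta_*),\qquad y=\alpha_*^{(A)}+x^\top\beta_*^{(A)}+\varepsilon^{(A)},\tag{1}$$
with independent centered Gaussian noise. It has $d=3$.

Write $w=(\nu,z,A,y)$, where $\nu$ is the fold label. In population expressions, $\nu$ is independent of $(z,A,y)$ and $\mathbb P(\nu=a)=r_a$. There are nine nuisance fits, indexed by $k\in\{1,2,3\}\times\{\mathrm{ps},0,1\}$, with losses
$$\ell_{a,\mathrm{ps}}(w,\eta)=1\{\nu=a\}\{\log(1+e^\eta)-A\eta\},\qquad \ell_{a,t}(w,\eta)=\tfrac12 1\{\nu=a,A=t\}(y-\eta)^2 .$$
The estimate $\hat\beta_k$ minimizes
$$L_k(\beta)=\frac1n\sum_{i=1}^n\ell_k(w_i,\tilde x_{ik}^\top\beta)+\frac{\lambda_k}2\|\beta_{\rm slope}\|^2 .$$
Outcome fits use $\tilde x_k=(1,x)$, with the intercept unpenalized. Propensity fits use either $(1,x)$ or, as in [11], $x$ alone. We let $\tilde z_k$ be $(1,z)$ or $z$ accordingly. The penalty $\lambda_k$ is a fixed number $\lambda_{\rm ps}\ge0$ or $\lambda_{\rm or}\ge0$, according to the type of fit.

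**(A3)** If $\lambda_{\rm or}=0$, then $\kappa<r_a\mathbb P(A=t)$ for all $a,t$. If $\lambda_{\rm ps}=0$, then
$$\kappa<r_a\inf_\alpha\mathbb E\big(Z-(2A-1)\tilde z_{a,\rm ps}^\top\alpha\big)_+^2\quad\text{for all }a.$$
Both conditions refer to limiting values.

These are the existence thresholds for least squares and for the logistic maximum likelihood estimator [2]. When both penalties are positive, (A3) imposes nothing. Estimators are defined arbitrarily when they do not exist.

Let $\eta_i=(\tilde x_{ik}^\top\hat\beta_k)_k\in\mathbb R^9$. The three-split estimator is $\hat\Delta_{cf}=n^{-1}\sum_ih(w_i,\eta_i)$, where
$$h(w,\eta)=\sum_{(a,b,c)}\frac{1\{\nu=c\}}{6r_c}\sum_{t=0}^1(2t-1)\Big[\eta_{b,t}+1\{A=t\}(y-\eta_{b,t})\big(1+e^{(1-2t)\eta_{a,\rm ps}}\big)\Big].\tag{2}$$

### 2.1. Background

**ATE estimation in proportional dimension:** Yadlowsky [23] and Jiang et al. [11] study least squares outcome fits. For $p>n$, Celentano and Wainwright [3] prove that several standard estimators are inconsistent, and they exhibit the bias of AIPW in simulations. They construct a consistent alternative for general known covariance and smooth strongly convex penalties, and give numerical evidence for its $\sqrt n$ rate.

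Chen, Liu and Mukherjee [5] obtain $\sqrt n$-consistent, asymptotically normal moment estimators for known Gaussian designs. So $\sqrt n$ estimation with $p>n$ is already known to be possible. Our question is the law of AIPW itself. Related work treats the expected conditional covariance [15] and linear mediation [13].

**Fluctuations of held-out averages:** Pintelas [18] computes the variance of cross-validation for smooth M-estimators in a correct linear model, and proves normality for ridge regression. Park and Lee [17] study leave-one-out inference for logistic regression. Fava [10] gives a cross-fitting CLT under a locality condition. These results center at a random quantity determined by the fitted models. Louart [14] proves normality of linear functionals of regularized M-estimators around their exact means.

**Key distinctions in our setting:** We need an explicit deterministic center that is accurate to $o(n^{-1/2})$. This requires the joint fluctuations of the held-out averages and of nine fits, some of which share training data. To our knowledge, no earlier CLT covers AIPW with a penalized or misspecified outcome fit in this regime.

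## 3. Main Results

The results are expressed through a finite-dimensional parameter $\theta=((\alpha_k),(\tau_k),Q)$. Here $\alpha_k$ has the dimension of $\tilde z_k$, $\tau_k>0$, and $Q$ is a positive semidefinite $9\times9$ matrix with positive diagonal. Under $\mathbb E_\theta$, let
$$\zeta_k=\tilde z_k^\top\alpha_k+\xi_k,\qquad \xi\sim\mathcal N(0,Q)\text{ independent of }w .$$
Put $\psi_k=\ell_k'(w,\operatorname{prox}_{\tau_k\ell_k(w,\cdot)}(\zeta_k))$, and let $\psi_k'$ be its derivative in $\zeta_k$. Let $\Lambda_k$ be diagonal, with entry $\lambda_k$ for each coordinate of $z$ and $0$ for an intercept. Fix an ordering of the fits. The vector $F(w,\zeta;\theta)$ has components
$$\begin{aligned}F^\alpha_k&=\tilde z_k\psi_k+\Lambda_k\alpha_k,\\ F^\tau_k&=\tau_k\psi_k'+\lambda_k\tau_k-\kappa_n,\\ F^Q_{kl}&=\psi_k(\zeta_l-\tilde z_l^\top\alpha_l-\tau_l\psi_l)+\lambda_kQ_{kl}\qquad(k\le l).\end{aligned}$$
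Let $\theta_n$ solve
$$\mathbb E_\theta F(w,\zeta;\theta)=0.\tag{3}$$
For one fit, these are the familiar state evolution equations [8, 20, 21]. Overlap equations of the same type appear in [1]. From now on, expectations involving $\zeta$ are taken at $\theta_n$, and $\partial_k=\partial/\partial\zeta_k$.

Let $J$ be the Jacobian of the left side of (3) at $\theta_n$. Derivatives of Gaussian expectations in $Q_{kl}$ are given by $\mathbb E\,\partial_k\partial_l$ for $k<l$, and by half of this for $k=l$. This rule is valid along segments of positive semidefinite matrices, including singular ones. Define
$$f=h-\nabla_\theta(\mathbb E_\theta h)\,J^{-1}F(\cdot\,;\theta_n),\tag{4}$$
$$\mathcal C(f,\tilde f)=\sum_{k,l}\omega_{kl}\,\mathbb E[\psi_l\,\partial_kf]\,\mathbb E[\psi_k\,\partial_l\tilde f],\qquad\omega_{kl}=\frac{\tau_k\tau_l}{\kappa_n-\tau_k\tau_l\mathbb E[\psi_k'\psi_l']},$$
$$B_n=\mathbb Eh-\Delta,\qquad\sigma_n^2=\mathbb E\operatorname{Var}(f\mid\nu)+\mathcal C(f,f).\tag{5}$$

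**Theorem 3.1.** *Assume (A1)–(A3). For all large $n$, system (3) has a unique solution and $J$ is invertible. The variance $\sigma_n^2$ converges to a limit in $(0,\infty)$. For every $\epsilon>0$,*
$$\sup_{s\in\mathbb R}\Big|\mathbb P\big\{\sqrt n(\hat\Delta_{cf}-\Delta-B_n)\le\sigma_ns\big\}-\Phi(s)\Big|=O(n^{-1/2+\epsilon}).$$

The correction in (4) accounts for the fluctuation of the bias. The term $\mathcal C$ arises because each observation affects the predictions made for the others.

The bias has a product form. System (3) forces $Q_{kl}=0$ for fits on different folds. Writing $Q_a$ for the diagonal entry of the fit $(a,\rm ps)$, we get
$$B_n=\frac16\sum_{(a,b,c)}\sum_{t=0}^1(2t-1)\,\mathbb E\Big[\Big\{\pi_t(z)\big(1+e^{(1-2t)\tilde z_{a,\rm ps}^\top\alpha_{a,\rm ps}+Q_a/2}\big)-1\Big\}\big\{m_t(z)-\tilde z_{b,t}^\top\alpha_{b,t}\big\}\Big].$$
For $k=(b,t)$, system (3) says that $\kappa_n/\tau_k=\lambda_{\rm or}+r_b\mathbb P(A=t)/(1+\tau_k)$ and that $\alpha_k$ minimizes
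$$r_b\,\mathbb E\big[\pi_t(z)(m_t(z)-\tilde z_k^\top\alpha)^2\big]+(1+\tau_k)\,\alpha^\top\Lambda_k\alpha .$$

If $m_0,m_1$ are affine and $\lambda_{\rm or}=0$, the second factor in the bias vanishes. Thus $B_n=0$ for any propensity score. In model (1), this gives the CLTs of [11, Theorems 3.3 and 3.4] with a rate, and with the variance written as (5). That paper does not assume convergence of $\beta_*^\top\beta_*^{(t)}$, but our bound extends to this case by passing to subsequences.

Since $Q_a>0$ and $\pi_0+\pi_1=1$, the first factor cannot vanish identically in both arms. A correct propensity model therefore no longer forces the bias to be zero.

We next remove the regularization bias. Fix $(a,b,c)$ and an arm $t$. For observations in $S_c$, put
$$W=1+e^{(1-2t)\eta_{a,\rm ps}},\qquad R=y-\eta_{b,t},\qquad D=\eta_{b,\rm ps}.$$
Let $\hat{\mathbb E}$ denote the average over $S_c$. Let $\hat{\mathbb E}_t$ and $\widehat{\operatorname{Cov}}_t$ refer to arm $t$ of $S_c$. Define
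$$\hat\mu_t^{abc}=\hat{\mathbb E}\eta_{b,t}+\hat{\mathbb E}_tR+(\hat{\mathbb E}D-\hat{\mathbb E}_tD)\frac{\widehat{\operatorname{Cov}}_t(W,R)}{\widehat{\operatorname{Cov}}_t(W,D)},\qquad\hat\Delta_{cal}=\frac16\sum_{(a,b,c)}(\hat\mu_1^{abc}-\hat\mu_0^{abc}).\tag{6}$$
This is AIPW with $W$ replaced by the affine function of $W$ that balances both the constant and $D$, in the manner of survey calibration [7]. The index $D$ comes from a different fold than $W$, so their estimation errors are asymptotically independent. No additional model is fitted.

Estimator (6) is a rational function of finitely many sample averages. Let $h_{cal}$ be the linear combination of their summands given by its gradient at the population values under $\theta_n$.

**Theorem 3.2.** *Assume (A1)–(A3). Suppose that $m_0,m_1$ are affine, that $\pi_1(z)$ depends only on $e^\top z$ for some unit vector $e$, and that $\mathbb E[Az]\neq0$ in the limit. Then*
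$$\sqrt n(\hat\Delta_{cal}-\Delta)\xrightarrow{d}\mathcal N(0,\sigma_{cal}^2),$$
*where $\sigma_{cal}^2>0$ is the limit of the variance (5) with $h_{cal}$ in place of $h$.*

*In model (1), with convergent intercepts, noise variances and Gram matrix of $(\beta_*,\beta_*^{(0)},\beta_*^{(1)})$, the estimator $\hat\sigma_{cal}$ of Appendix A.3 is consistent. The resulting Wald intervals have asymptotically exact coverage.*

## 4. Proof Outline

The proof has three parts.

**Leave-one-out expansion:** We carry the method of [8, 21] to accuracy $n^{-1+\epsilon}$. The leverage of one observation fluctuates on the scale $n^{-1/2}$, but these fluctuations cancel on averaging, as for resolvent entries in random matrix theory [9]. An empirical version of $\theta$ therefore solves the sample version of (3) up to a negligible error. Linearizing gives (4).

**Pairwise covariances:** The covariance of two centered leave-one-out terms is the expected product of their effects on each other. This identity is due to Kumar et al. [12]. Pintelas [18] also combines it with the trace of two inverse Hessians, and obtains an amplification factor analogous to $\omega_{kl}$. In our setting the calculation gives $\mathcal C$.

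**Normal approximation:** Conditionally on $w_1,\dots,w_n$, the estimator is a smooth function of a Gaussian matrix. We bound its Hessian and apply Chatterjee's second-order Poincaré inequality [4]. The first two parts identify the conditional mean and variance.

## 5. Discussions and Open Questions

(i) *Covariates.* A known covariance matrix can be handled by whitening. If the propensity fit has an intercept, both estimators are translation invariant, so the mean of $x$ may be unknown. We do not treat penalized fits with unknown covariance, or non-Gaussian designs.

(ii) *Other penalties.* The proof uses smoothness and rotation invariance, so it does not cover the Lasso.

(iii) *Efficiency.* We make no optimality claim for (6), and we report no simulations. Formula (5) could be used to compare penalties by their effect on the final variance.

## Appendix A. Proofs of the main theorems

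### A.1. Notations

1. By rotation invariance, take $x_i=(z_i,g_i)$. The matrix $G$ with rows $g_i$ is standard Gaussian and independent of $\mathbf w=(w_i)_{i\le n}$. For fit $k$, the design $X_k$ has rows $x_{ik}=(\tilde z_{ik},g_i)$, and we split $\beta=(\alpha,u)$ accordingly. We drop $k$ when discussing one fit.

2. Superscripts $(i)$ and $(ij)$ denote deletion of observations, keeping the factor $1/n$. Put $\zeta_{ik}=x_{ik}^\top\hat\beta_k^{(i)}$. Let $H_k=\nabla^2L_k(\hat\beta_k)$ and $K_k=H_k^{-1}$, and let $\bar K_k$ be the $uu$ block of $K_k$. The parameter $\hat\theta$ consists of $\hat\alpha_k$, $\hat\tau_k=\operatorname{tr}\bar K_k/n$ and $\hat Q_{kl}=\hat u_k^\top\hat u_l$.

3. The class $\mathcal S$ contains the functions $f(w,\zeta)$ whose $\zeta$-derivatives of each order, including order zero, are jointly continuous and bounded by $C(1+|y|)^Ce^{C(\|z\|+\|\zeta\|)}$. Dependence on $n$ is allowed if the constants are uniform. Call $h\in\mathcal S$ *held-out* if $h(w,\cdot)$ does not depend on the fits from fold $\nu$. In that case $h(w_i,\eta_i)=h(w_i,\zeta_i)$.

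4. Let $\mathbb E_i$ integrate over $g_i$ only, and put $\bar f(w;\theta)=\mathbb E_\theta[f\mid w]$. Then $\mathbb E_if(w_i,\zeta_i)=\bar f(w_i;\hat\theta^{(i)})$. Define
$$T_1(f)=\frac1{\sqrt n}\sum_i\{f(w_i,\zeta_i)-\bar f(w_i;\hat\theta^{(i)})\},\qquad T_2(f)=\frac1{\sqrt n}\sum_i\{\bar f(w_i;\theta_n)-\mathbb E\bar f(w_i;\theta_n)\}.$$

5. For a power $a_n$ of $n$, write $Y=\tilde O(a_n)$ if $(\mathbb E\|Y\|^r)^{1/r}\le C_{r,\epsilon}n^\epsilon a_n$ for all $r,\epsilon$, uniformly in observation indices. Write $Y=\tilde O_2(a_n)$ if this holds for $r=2$ and $Y=\tilde O(n^C)$ for some $C$. Hölder's inequality and interpolation give $\tilde O(a_n)\tilde O(b_n)=\tilde O(a_nb_n)$ and $\tilde O(a_n)\tilde O_2(b_n)=\tilde O_2(a_nb_n)$. Conditional expectations preserve both bounds, and maxima over observation indices preserve $\tilde O$. An event has *overwhelming probability* if its complement has probability $O(n^{-C})$ for every $C$.

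6. We use two Gaussian moment bounds throughout. If $v=\tilde O(a_n)$ does not depend on $g_i$, then $x_i^\top v=\tilde O(a_n)$. If $M$ does not depend on $g_i$ and $\|M\|_F=\tilde O(a_n)$, then $g_i^\top Mg_i-\operatorname{tr}M=\tilde O(a_n)$.

### A.2. Proof of Theorem 3.1

We first state five lemmas, whose proofs are in Appendices B–E.

**Lemma A.1.** *There are constants $c,C_0>0$ such that the following event $\Omega$ has overwhelming probability. Each $\|X_k\|\le C_0\sqrt n$. Each of $L_k,L_k^{(i)},L_k^{(ij)}$ has a minimizer of norm at most $C_0$, and has Hessian at least $cI$ on the ball of radius $C_0+1$.*

To control moments outside $\Omega$, add $n^{-10}\|\beta\|^2/2+\chi(\|\beta\|^2)$ to every objective. Here
$$\chi(s)=\frac{(s-(C_0+1)^2)_+^5}{(C_0+2)^2-s}\quad\text{for }s<(C_0+2)^2,$$
and $\chi=\infty$ otherwise. On $\Omega$ the barrier is inactive and the minimizers move by $O(n^{-10})$. Held-out averages then move by $\tilde O(n^{-9})$, which affects neither theorem. We use the modified fits from now on.

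These fits are $C^3$ functions of $G$, and always satisfy $\|\hat\beta\|\le C_0+2$ and $\|K\|\le n^{10}$. Stationarity and convexity give $2\chi'(\|\hat\beta\|^2)\|\hat\beta\|\le\|\nabla L(0)\|$. Hence the first three derivatives of $\chi$ at the minimizer are $\tilde O(1)$. Also $f(w_i,\zeta_i)=\tilde O(1)$ for $f\in\mathcal S$, because $\zeta_i$ has uniformly sub-Gaussian tails. Every variable below is therefore $\tilde O(n^C)$ for a fixed $C$, and events of overwhelming probability may be assumed when proving bounds. The extra ridge $n^{-10}$ is absorbed in the error terms.

**Lemma A.2.** *For large $n$, system (3) has a unique solution, as does its subsystem for each $(\alpha_k,\tau_k,Q_{kk})$. The quantities $\theta_n,J,J^{-1},\omega_{kl}$ have finite limits, determined by the limiting population, with $\tau_k,Q_{kk}>0$. Moreover $\hat\theta-\theta_n=\tilde O(n^{-1/2})$.*

For held-out $h$, put $T(h)=\sqrt n\{n^{-1}\sum_ih(w_i,\eta_i)-\mathbb Eh\}$.

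**Lemma A.3.** *If $h$ is held-out and $f$ is given by (4), then*
$$T(h)=T_1(f)+T_2(f)+\tilde O_2(n^{-1/2})=\tilde O_2(1).$$

**Lemma A.4.** *Let $v_n(f,\tilde f)=\mathbb E\operatorname{Cov}(f,\tilde f\mid w)+\mathcal C(f,\tilde f)$. For $f\in\mathcal S$,*
$$\mathbb E[T_1(f)^2\mid\mathbf w]=v_n(f,f)+\tilde O_2(n^{-1/2}).$$

**Lemma A.5.** *For held-out $h$, regard $T(h)$ as a function of the vector of entries of $G$. Its gradient is $\tilde O(1)$, and its Hessian has operator norm $\tilde O(n^{-1/2})$.*

*Proof of Theorem 3.1.* By (A2) and Lemma A.2, all population quantities converge. Let $v$ be the limiting bilinear form. It is symmetric, and Lemma A.4 shows that it is positive semidefinite.

We first show that $v(f,f)>0$, working in the limiting population. If not, Cauchy–Schwarz gives $v(f,\tilde f)=0$ for every $\tilde f\in\mathcal S$. Take $k=(1,\rm ps)$, $l=(2,1)$ and
$$\tilde f=\phi(w)e^{-s\xi_k-s^2Q_{kk}/2},\qquad\phi(w)=1\{\nu=3,A=1\}\tanh(y-\tilde z_l^\top\alpha_l).$$
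The exponential factor shifts the mean of $\zeta$ by $-sQ_{\cdot k}$. Each $\psi$ is Lipschitz in $\zeta$, so $\mathcal C(f,\tilde f)=O(s^2)$ as $s\to\infty$. On the other hand,
$$\mathbb E\operatorname{Cov}(f,\tilde f\mid w)=\mathbb E\big[\phi(w)\{f(w,\zeta-sQ_{\cdot k})-f(w,\zeta)\}\big].$$
The shift affects only fits from fold 1, and $F$ grows polynomially. The only term of $f$ that contributes more than a polynomial in $s$ is therefore $(y-\zeta_l)e^{-\zeta_k}/(6r_3)$. It contributes $(e^{sQ_{kk}}-1)/(6r_3)$ times
$$\mathbb E\big[\phi(w)(y-\tilde z_l^\top\alpha_l)e^{-\zeta_k}\big],$$
which is positive by (A2). This contradicts $v(f,\tilde f)=0$.

Write $v_n=v_n(f,f)$ and $T=T(h)=\sqrt n(\hat\Delta_{cf}-\Delta-B_n)$. Since $\sigma_n^2=v_n+\operatorname{Var}T_2(f)$, the limit of $\sigma_n^2$ is positive. Lemmas A.3 and A.4 give
$$\mathbb E\big|\mathbb E[T\mid\mathbf w]-T_2(f)\big|+\mathbb E\big|\operatorname{Var}(T\mid\mathbf w)-v_n\big|=O(n^{-1/2+\epsilon}).\tag{7}$$

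Chatterjee's inequality [4, Theorem 2.2] states that a $C^2$ function $Y$ of a standard Gaussian vector, with finite fourth moment and positive variance, satisfies
$$d_{TV}\big(Y,\mathcal N(\mathbb EY,\operatorname{Var}Y)\big)\le\frac{2\sqrt5\,(\mathbb E\|\nabla Y\|^4)^{1/4}(\mathbb E\|\nabla^2Y\|^4)^{1/4}}{\operatorname{Var}Y}.$$
Apply it conditionally on $\mathbf w$, on the event $\operatorname{Var}(T\mid\mathbf w)\ge v_n/2$. By (7), the complement has probability $O(n^{-1/2+\epsilon})$. Lemma A.5 and (7) now give, uniformly in $s$,
$$\mathbb P(T\le s)=\mathbb E\,\Phi\big((s-T_2(f))/\sqrt{v_n}\big)+O(n^{-1/2+\epsilon}).$$
The variable $T_2(f)$ is a normalized sum of independent centered variables with bounded third moments. The test function has a uniformly bounded third derivative. Lindeberg's replacement method lets us replace $T_2(f)$ by a Gaussian of the same variance, at cost $O(n^{-1/2})$. The result is $\Phi(s/\sigma_n)$. ∎

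### A.3. Proof of Theorem 3.2

We first compute the population value of (6) at $\theta_n$. Put $z_1=e^\top z$. The law of $(z,A)$ is invariant under orthogonal maps that fix $e$. By uniqueness in Lemma A.2, the slope of $\alpha_{a,\rm ps}$ is $\gamma_ae$ for a scalar $\gamma_a$.

This scalar stays away from zero. If the limiting slope vanished, the equation $\mathbb EF^\alpha_{a,\rm ps}=0$ would give
$$\mathbb E[Az]\,\big\{\mathbb E[\psi_{a,\rm ps}\mid\nu=a,A=1]-\mathbb E[\psi_{a,\rm ps}\mid\nu=a,A=0]\big\}=0 .$$
That is impossible, because $\psi_{a,\rm ps}$ is negative when $A=1$ and positive when $A=0$.

Let $\mathbb E_t$ and $\operatorname{Cov}_t$ condition on $A=t$. The function $\mathbb E[W\mid z_1]$ is strictly monotone, so $\operatorname{Cov}_t(W,z_1)$ is nonzero, also in the limit. Write $m_t(z)-\tilde z_{b,t}^\top\alpha_{b,t}=c_0+c_1z_1+c_\perp^\top z$, with $c_\perp\perp e$. The last term is centered and independent of $(z_1,A,\xi)$. Coordinates of $\xi$ from different folds are independent. Hence
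$$\operatorname{Cov}_t(W,R)=c_1\operatorname{Cov}_t(W,z_1),\qquad\operatorname{Cov}_t(W,D)=\gamma_b\operatorname{Cov}_t(W,z_1),$$
$$\mathbb ED-\mathbb E_tD=-\gamma_b\mathbb E_tz_1,\qquad\mathbb E_tR=c_0+c_1\mathbb E_tz_1 .$$
The population value of $\hat\mu_t^{abc}$ is therefore $\mathbb E\zeta_{b,t}+c_0=\mathbb Em_t(z)$, exactly, for every large $n$.

All averages in (6) are held-out. By Lemma A.3, each is within $O_p(n^{-1/2})$ of its population value. Taylor's theorem gives
$$\sqrt n(\hat\Delta_{cal}-\Delta)=T(h_{cal})+o_p(1).$$

The proof of Theorem 3.1 applies to $h_{cal}$ once positivity is checked. On $\{\nu=3,A=1\}$, the terms containing $e^{-\zeta_{1,\rm ps}}$ sum to
$$C_1e^{-\zeta_{1,\rm ps}}(y-\zeta_{2,1}-C_2\zeta_{2,\rm ps}-C_3).$$
Here $C_1\ne0$ in the limit, because $\gamma_2\mathbb E_1z_1\neq0$. Given $w$, the last factor has mean $y$ minus an affine function of $z$. Using this difference inside $\tanh$ in the definition of $\phi$ proves positivity, and hence the CLT.

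For variance estimation in model (1), let $\vartheta$ collect the intercepts, the noise variances and the Gram matrix $\Gamma$. Represent the three linear predictors as $\Gamma^{1/2}z$. The variance (5) for $h_{cal}$ is then a known function of $(\vartheta,\kappa_n,r_1,r_2,r_3)$. By Lemma A.2, it converges to $\sigma_{cal}^2$ along every parameter sequence with the given limit. It therefore suffices to insert a consistent estimate of $\vartheta$.

We use moment estimators of the kind studied in [5]. Put $\gamma=\|\beta_*\|$ and $\varrho(\gamma)=2\mathbb E[Z\sigma(\gamma Z)]$. The function $\varrho$ is strictly increasing, and $\gamma$ has a positive limit. Since $\sigma(s)+\sigma(-s)=1$,
$$\mathbb E[(2A-1)x]=\frac{\varrho(\gamma)}\gamma\beta_*,\qquad2\mathbb E[1\{A=t\}(y-\alpha_*^{(t)})x]=\beta_*^{(t)},$$
$$2\mathbb E[1\{A=t\}(y-\alpha_*^{(t)})^2]=\|\beta_*^{(t)}\|^2+\operatorname{Var}\varepsilon^{(t)}.$$
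Let $U_i,U_i'$ be any two of the vector integrands in the first display, possibly equal. Their second moment matrices have bounded operator norm. Thus $\sum_{i\ne j}U_i^\top U_j'/(n(n-1))$ estimates the inner product of their means with variance $O(n^{-1}+pn^{-2})$.

These statistics are polynomials in the intercepts with $O_p(1)$ coefficients. We may therefore replace $\alpha_*^{(t)}$ by the consistent estimator $\hat\mu_t^{123}$. Inverting $\varrho$ gives a consistent estimate of $\Gamma$, which we project onto the positive semidefinite cone. The last identity then gives the noise variances. Inserting these estimates into (5) defines $\hat\sigma_{cal}^2$. ∎

## Appendix B. Leave-one-out estimates

For one fit, let $\ell_i',\ell_i''$ be evaluated at $(w_i,\eta_i)$, and put $q_i=x_i^\top K^{(i)}x_i/n$. By item 6 of Appendix A.1,
$$q_i=g_i^\top\bar K^{(i)}g_i/n+\tilde O(n^{-1})=\hat\tau^{(i)}+\tilde O(n^{-1/2}).\tag{8}$$

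**Lemma B.1.** *The following hold, also when one further observation is deleted throughout.*

*(a) $\ell_i'=\tilde O(1)$ and $\hat\beta-\hat\beta^{(i)}=-\ell_i'K^{(i)}x_i/n+\tilde O(n^{-1})$. For $j\neq i$, $x_j^\top(\hat\beta-\hat\beta^{(i)})=\tilde O(n^{-1/2})$.*

*(b) $\eta_i=\operatorname{prox}_{q_i\ell(w_i,\cdot)}(\zeta_i)+\tilde O(n^{-1})$.*

*(c) $\|K-K^{(i)}\|_F=\tilde O(1)$, and*
$$Kx_i=\frac{K^{(i)}x_i}{1+q_i\ell_i''}+\tilde O(1),\qquad\frac{x_i^\top Kx_i}n=\frac{q_i}{1+q_i\ell_i''}+\tilde O(n^{-1}).$$

*(d) $\hat\theta-\hat\theta^{(i)}=\tilde O(n^{-1})$.*

*Proof.* Put $\delta=\hat\beta-\hat\beta^{(i)}$. Sums run over $j\ne i$. Let $e_j=x_j^\top K^{(i)}x_i/n=\tilde O(n^{-1/2})$ and $t_j=\ell'''(w_j,x_j^\top\hat\beta^{(i)})$. Each derivative of the loss of order at least two is bounded. Stationarity reads
$$\nabla L^{(i)}(\hat\beta)=-\ell_i'x_i/n,\qquad\nabla L^{(i)}(\hat\beta^{(i)})=0.\tag{9}$$

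(a) Convexity and (9) give $\ell_i'(\eta_i-\zeta_i)\le0$. Since $\ell'$ is nondecreasing, $|\ell_i'|\le|\ell'(w_i,\zeta_i)|=\tilde O(1)$. Let $\delta_0=-\ell_i'K^{(i)}x_i/n=\tilde O(n^{-1/2})$. Taylor expansion gives
$$\nabla L^{(i)}(\hat\beta^{(i)}+\delta_0)=-\ell_i'x_i/n+n^{-1}\sum_jx_j\,O\big((\ell_i'e_j)^2\big).$$
The last term is $\tilde O(n^{-1})$, because $\|X\|=\tilde O(\sqrt n)$. Strong convexity gives $\delta-\delta_0=\tilde O(n^{-1})$. Consequently
$$x_j^\top\delta=-\ell_i'e_j+\rho_j,\qquad\|\rho\|=\tilde O(n^{-1/2}),\qquad\sum_j|\rho_j|=\tilde O(1),\tag{10}$$
which completes (a).

Parts (b) and (c) need the cancellation
$$\sum_jt_je_j^3=\tilde O(n^{-1}).\tag{11}$$
Write $e_j=e_j^z+e_j^g$, according to $x_i=(\tilde z_i,0)+(0,g_i)$. Then $\|e^z\|=\tilde O(n^{-1/2})$, so $\sum_j|e_j^z|=\tilde O(1)$. Replacing $e_j$ by $e_j^g$ therefore changes the sum by $\tilde O(n^{-1})$. The new sum is odd in $g_i$, so its $\mathbb E_i$-mean is zero. Its gradient in $g_i$ has norm at most
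$$Cn^{-1}\|K^{(i)}\|\,\|X\|\Big(\sum_j(e_j^g)^4\Big)^{1/2}=\tilde O(n^{-1}).$$
The Gaussian inequality $\mathbb E|Y-\mathbb EY|^r\le C_r\mathbb E\|\nabla Y\|^r$ proves (11).

(b) Expand (9) to second order and multiply by $x_i^\top K^{(i)}$:
$$-q_i\ell_i'=x_i^\top\delta+\tfrac12\sum_je_jt_j(x_j^\top\delta)^2+O\Big(\sum_j|e_j||x_j^\top\delta|^3\Big).$$
Both sums are $\tilde O(n^{-1})$, by (10) and (11). Thus $\eta_i+q_i\ell'(w_i,\eta_i)=\zeta_i+\tilde O(n^{-1})$. The proximal map is 1-Lipschitz, which gives (b).

(c) We have $H=H^{(i)}+E+\ell_i''x_ix_i^\top/n$, where
$$E=\frac1n\sum_j\{t_jx_j^\top\delta+\tilde O(n^{-1})\}x_jx_j^\top .\tag{12}$$
Hence $\|E\|=\tilde O(n^{-1/2})$ and $\|H-H^{(i)}\|_F=\tilde O(1)$, proving the first claim. Put $K^\circ=(H^{(i)}+E)^{-1}$. Then $K^\circ x_i=K^{(i)}x_i+\tilde O(1)$. A resolvent expansion, followed by (10) and (11), gives
$$x_i^\top K^\circ x_i/n=q_i-\sum_jt_j(x_j^\top\delta)e_j^2+\tilde O(n^{-1})=q_i+\tilde O(n^{-1}).$$
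The Sherman–Morrison formula gives the other two claims.

(d) By (a), $v^\top\delta=\tilde O(a_n/n)$ whenever $v=\tilde O(a_n)$ does not depend on $g_i$. Together with $\|\delta\|^2=\tilde O(n^{-1})$, this handles $\hat\alpha$ and $\hat Q$.

For $\hat\tau$, let $P$ project onto the $u$ coordinates and put $M=K^{(i)}PK^{(i)}$. The resolvent expansion gives
$$\operatorname{tr}(\bar K-\bar K^{(i)})=-\operatorname{tr}(ME)+\tilde O(1).$$
Here the error contains the rank-one term and a remainder bounded by $C\|H-H^{(i)}\|_F^2$. By (12), $\operatorname{tr}(ME)=v^\top\delta+\tilde O(1)$, where $v=n^{-1}\sum_jt_j(x_j^\top Mx_j)x_j$. This vector is $\tilde O(n)$ and does not depend on $g_i$. The trace difference is therefore $\tilde O(1)$. ∎

We will use the following identity (cf. [12]). Suppose that $\mathbb E_iY_i=\mathbb E_iY_i^{(j)}=0$ and that $Y_i^{(j)}$ does not depend on $g_j$, for all $i\ne j$. Then
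$$\mathbb E[Y_iY_j\mid\mathbf w]=\mathbb E\big[(Y_i-Y_i^{(j)})(Y_j-Y_j^{(i)})\mid\mathbf w\big].\tag{13}$$
Indeed, each additional product on the right vanishes after integrating over $g_i$ or $g_j$.

**Lemma B.2.** *For $f\in\mathcal S$, we have $T_1(f)=\tilde O_2(1)$ and*
$$\frac1n\sum_if(w_i,\zeta_i)(q_{ik}-\hat\tau_k)=\tilde O_2(n^{-1}).$$

*Proof.* Each summand of $\sqrt n\,T_1(f)$ is $\tilde O(1)$. By Lemma B.1(a,d), it changes by $\tilde O(n^{-1/2})$ when another observation is deleted. Identity (13) gives the first claim.

For the second, (8) and Lemma B.1(d) let us replace $q_{ik}-\hat\tau_k$ by
$$N_i=(g_i^\top\bar K_k^{(i)}g_i-\operatorname{tr}\bar K_k^{(i)})/n=\tilde O(n^{-1/2}).$$
Two Gaussian integrations by parts give
$$\mathbb E_i[fN_i]=\frac1n\sum_{l,l'}\mathbb E_i[\partial_l\partial_{l'}f]\,\hat u_l^{(i)\top}\bar K_k^{(i)}\hat u_{l'}^{(i)}=\tilde O(n^{-1}).$$
The Frobenius bound in Lemma B.1(c) gives $N_i-N_i^{(j)}=\tilde O(n^{-1})$. So $Y_i=fN_i-\mathbb E_i[fN_i]$ satisfies $Y_i=\tilde O(n^{-1/2})$ and $Y_i-Y_i^{(j)}=\tilde O(n^{-1})$. By (13), $\sum_iY_i=\tilde O_2(1)$. ∎

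## Appendix C. Proofs of Lemmas A.2 and A.3

### C.1. Proof of Lemma A.2

**Uniqueness and invertibility.** This part applies both to finite $n$ and to the limit, and we write $\kappa$ in either case. Gaussian integration by parts gives
$$\mathbb E_\theta F_{kl}^Q=Q_{kl}(\mathbb E_\theta\psi_k'+\lambda_k)-\tau_l\mathbb E_\theta[\psi_k\psi_l].$$
A solution therefore satisfies
$$\mathbb E\psi_k'+\lambda_k=\kappa/\tau_k,\qquad\kappa Q_{kl}=\tau_k\tau_l\mathbb E[\psi_k\psi_l].\tag{14}$$
Since $0\le\ell''\le1$ and $\psi'=\ell''/(1+\tau\ell'')$, we also have $0\le\tau\psi'\le\tau/(1+\tau)<1$.

Consider one fit, with $s=\sqrt{Q_{kk}}$, and define
$$\Psi(\alpha,s,\tau)=\mathbb E\min_v\Big\{\ell(w,\tilde z^\top\alpha+sZ+v)+\frac{v^2}{2\tau}\Big\}-\frac{\kappa s^2}{2\tau}+\frac{\alpha^\top\Lambda\alpha+\lambda s^2}2 .$$
Differentiation gives
$$\Psi_\alpha=\mathbb EF^\alpha,\qquad\Psi_s=\frac s\tau\mathbb EF^\tau,\qquad2\tau^2\Psi_\tau=\tau\mathbb EF^Q-s^2\mathbb EF^\tau .$$
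The subsystem is thus equivalent to $\nabla\Psi=0$. At a solution, its Jacobian is invertible exactly when $\nabla^2\Psi$ is. The second variation in direction $(\dot\alpha,\dot s,\dot\tau)$ is
$$\mathbb E\big[\psi'(\tilde z^\top\dot\alpha+Z\dot s-\psi\dot\tau)^2\big]-\frac\kappa\tau\Big(\dot s-\frac s\tau\dot\tau\Big)^2+\dot\alpha^\top\Lambda\dot\alpha+\lambda\dot s^2 .$$
In the pure $\tau$ direction, (14) turns this into $\mathbb E[\psi^2(\psi'-1/\tau)]<0$.

On the hyperplane $\dot\tau=\tau\dot s/s$, the form is positive definite. To see this, note that $\psi'>0$ on the training event and that $Z-\tau\psi/s$ is strictly increasing in $Z$. A zero value therefore forces $\dot s=0$, and then $\dot\alpha=0$ because $z$ has a density. Hence $\nabla^2\Psi$ is invertible at every critical point.

After substituting $\tau=s/b$, the function $\Psi$ is convex in $(\alpha,s)$, since $v^2/s$ is jointly convex. It is concave in $b>0$. Its critical points are thus saddle points and form a convex set. They are isolated, so there is at most one.

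Now fix the single-fit parameters. The map $Q\mapsto(\tau_k\tau_l\mathbb E_\theta[\psi_k\psi_l]/\kappa)_{kl}$ preserves the positive semidefinite matrices with the prescribed diagonal. Each off-diagonal entry depends only on $Q_{kl}$, with derivative
$$0\le\tau_k\tau_l\mathbb E_\theta[\psi_k'\psi_l']/\kappa\le\tau_l/(1+\tau_l)<1.\tag{15}$$
Here we used $\tau_k\mathbb E\psi_k'\le\kappa$. The map is a contraction and has a unique fixed point.

The full Jacobian is block triangular. Its remaining diagonal entries are $(\kappa-\tau_k\tau_l\mathbb E[\psi_k'\psi_l'])/\tau_k>0$, so it is invertible. Bound (15) also holds for $k=l$, and controls the denominators of $\omega_{kl}$.

**Empirical equations.** On $\Omega$, up to the extra ridge, stationarity and $H_kK_k=I$ give
$$\frac1n\sum_i\ell_{ik}'\tilde z_{ik}+\Lambda_k\hat\alpha_k=0,\qquad\frac1n\sum_i\ell_{ik}'(\eta_{il}-\tilde z_{il}^\top\hat\alpha_l)+\lambda_k\hat Q_{kl}=0,$$
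$$\frac1{n^2}\sum_i\ell_{ik}''x_{ik}^\top K_kx_{ik}+\lambda_k\hat\tau_k-\kappa_n=O(n^{-1}).$$
By Lemma B.1(b,c), the left sides equal $n^{-1}\sum_iF(w_i,\zeta_i;\hat\theta)+\tilde O(n^{-1})$, except that $q_{ik}$ replaces $\hat\tau_k$ in every term containing $\psi$ or $\psi'$. Let $\varphi_k$ be the derivative of those terms in $\tau_k$. Since $q_{ik}-\hat\tau_k=\tilde O(n^{-1/2})$,
$$\frac1n\sum_iF(w_i,\zeta_i;\hat\theta)=-\frac1n\sum_{i,k}\varphi_k(w_i,\zeta_i;\hat\theta)(q_{ik}-\hat\tau_k)+\tilde O(n^{-1})=\tilde O(n^{-1/2}).\tag{16}$$

**Existence and rate.** Put $\bar\theta=\mathbb E\hat\theta$. The parameter $\hat\theta^{(i)}$ does not depend on observation $i$. By Lemma B.1(d), the Doob martingale of $\hat\theta$ therefore has increments $\tilde O(n^{-1})$. Burkholder's inequality gives $\hat\theta-\bar\theta=\tilde O(n^{-1/2})$.

Replace $\hat\theta$ by $\bar\theta$ in (16) and take expectations. The conditional law of $\zeta_i$ has parameter $\hat\theta^{(i)}=\bar\theta+\tilde O(n^{-1/2})$, so
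$$\mathbb E_{\bar\theta}F(w,\zeta;\bar\theta)=\tilde O(n^{-1/2}).\tag{17}$$

By Lemma A.1, $\bar\theta$ is bounded and its $\tau$ coordinates stay away from zero. By (A2), the left side of (3) and its derivatives converge locally uniformly. Every limit point of $\bar\theta$ thus solves the limiting system.

Such a point has $Q_{kk}>0$. Otherwise (14) would force $\ell_k'(w,\tilde z_k^\top\alpha_k)=0$ almost surely. That is impossible for the logistic loss, and (A2) excludes it for the squared loss. Uniqueness now shows that $\bar\theta$ converges to a solution $\theta_\infty$.

The single-fit Jacobians at $\theta_\infty$ are invertible, and the equations converge in $C^1$. The inverse function theorem gives nearby single-fit solutions for all large $n$. The contraction completes them to a solution $\theta_n$, and uniqueness gives $\theta_n\to\theta_\infty$. The limits of $J,J^{-1}$ and $\omega_{kl}$ follow.

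Finally, expanding (17) gives
$$J(\bar\theta-\theta_n)+O(\|\bar\theta-\theta_n\|^2)=\tilde O(n^{-1/2}).$$
Since $\bar\theta-\theta_n\to0$, it is $\tilde O(n^{-1/2})$. ∎

### C.2. Proof of Lemma A.3

Let $\varphi\in\mathcal S$, and expand $\bar\varphi(w_i;\hat\theta^{(i)})$ around $\theta_n$. By Lemmas A.2 and B.1(d), the linear term is $\nabla_\theta\bar\varphi(w_i;\theta_n)(\hat\theta-\theta_n)$ and the error is $\tilde O(n^{-1})$. The average of these independent gradients is within $\tilde O(n^{-1/2})$ of its mean. Therefore
$$\frac1n\sum_i\varphi(w_i,\zeta_i)=\mathbb E\varphi+\frac{T_1(\varphi)+T_2(\varphi)}{\sqrt n}+\nabla_\theta(\mathbb E_\theta\varphi)(\hat\theta-\theta_n)+\tilde O(n^{-1}).\tag{18}$$
By Lemma B.2, this equals $\mathbb E\varphi+\tilde O_2(n^{-1/2})$.

In the middle expression of (16), replace $\hat\theta$ by $\theta_n$ inside $\varphi_k$, at cost $\tilde O(n^{-1})$. Lemma B.2 then improves the bound in (16) to $\tilde O_2(n^{-1})$.

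Now expand the left side of (16) in its explicit argument $\hat\theta$. Apply (18) to $F(\cdot\,;\theta_n)$ and $\partial_\theta F(\cdot\,;\theta_n)$. The two linear terms combine to give $J$, so
$$J\sqrt n(\hat\theta-\theta_n)=-T_1(F)-T_2(F)+\tilde O_2(n^{-1/2}).$$
Substituting this into (18) with $\varphi=h$ proves the lemma. ∎

## Appendix D. Proofs of Lemmas A.4 and A.5

### D.1. Proof of Lemma A.4

We first show that
$$\hat\omega_{kl}:=\operatorname{tr}(\bar K_k\bar K_l)/n=\omega_{kl}+\tilde O_2(n^{-1/2}).\tag{19}$$
By Lemma B.1(c), deleting one or two observations changes $\hat\omega_{kl}$ by $\tilde O(n^{-1/2})$. Multiply the $uu$ block of $H_kK_k=I$ by $\bar K_l$ and take traces:
$$\hat\tau_l=\lambda_k\hat\omega_{kl}+\frac1{n^2}\sum_i\ell_{ik}''(K_kx_{ik})_u^\top\bar K_lg_i .$$
Since $\bar K_lg_i=(K_lx_{il})_u+\tilde O(1)$, Lemma B.1(c) applies to both vectors in each summand. Concentration of $g_i^\top\bar K_k^{(i)}\bar K_l^{(i)}g_i$, with Lemma B.1(b), gives
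$$\tau_l=\hat\omega_{kl}\Big\{\lambda_k+\frac1n\sum_i\big[\psi_k'(1-\tau_l\psi_l')\big](w_i,\zeta_i)\Big\}+\tilde O(n^{-1/2}).$$
By (18) and (14), the braces equal $\tau_l/\omega_{kl}+\tilde O_2(n^{-1/2})$. This proves (19).

Let $Y_i=f(w_i,\zeta_i)-\mathbb E_if(w_i,\zeta_i)$. Lemma A.2 gives the diagonal contribution
$$\frac1n\sum_i\mathbb E[Y_i^2\mid\mathbf w]=\mathbb E\operatorname{Var}(f\mid w)+\tilde O(n^{-1/2}).$$

For $i\ne j$, apply Lemma B.1(a,b,d) to the deletion of $j$ from the sample without $i$. The remainder in (a) does not depend on $g_i$, so its inner product with $x_{ik}$ is $\tilde O(n^{-1})$. With $\zeta_{ik}^{(j)}=x_{ik}^\top\hat\beta_k^{(ij)}$, we obtain
$$Y_i-Y_i^{(j)}=-\frac1n\sum_k\partial_kf(w_i,\zeta_i^{(j)})\,\psi_k(w_j,\zeta_j^{(i)})\,g_i^\top\bar K_k^{(ij)}g_j+\tilde O(n^{-1}).$$
The main term is $\tilde O(n^{-1/2})$.

Put $\varphi_{kl}=\psi_l\partial_kf$. Given everything except $g_i$ and $g_j$, the vector $\zeta_i^{(j)}$ depends only on nine linear forms of $g_i$. Gaussian integration by parts therefore gives
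$$\mathbb E_i\big[\varphi_{kl}(w_i,\zeta_i^{(j)})g_ig_i^\top\big]=\bar\varphi_{kl}(w_i;\hat\theta^{(ij)})I+M,$$
where $M$ has rank at most nine and norm $\tilde O(1)$. The same holds for $j$. Integrating the product in (13) over $g_i$ and $g_j$ yields
$$\frac1{n^2}\sum_{k,l}\bar\varphi_{kl}(w_i;\hat\theta^{(ij)})\,\bar\varphi_{lk}(w_j;\hat\theta^{(ij)})\operatorname{tr}\big(\bar K_k^{(ij)}\bar K_l^{(ij)}\big)+\tilde O(n^{-3/2}).$$
By (19) and Lemma A.2,
$$\mathbb E[Y_iY_j\mid\mathbf w]=\frac1n\sum_{k,l}\omega_{kl}\,\bar\varphi_{kl}(w_i;\theta_n)\,\bar\varphi_{lk}(w_j;\theta_n)+\tilde O_2(n^{-3/2}).$$
Summing over $i\ne j$ and dividing by $n$ gives $\mathcal C(f,f)+\tilde O_2(n^{-1/2})$. ∎

### D.2. Proof of Lemma A.5

Move $G$ along a direction $\dot G$ with $\|\dot G\|_F=1$, and put $\dot X=(0,\dot G)$. Dots denote derivatives along this line, and products of $n$-vectors are entrywise. All bounds below hold for the supremum over $\dot G$. For one fit, differentiating stationarity on $\Omega$ gives
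$$\dot\beta=-\frac1nK\big\{\dot X^\top\ell'+X^\top(\ell''\,\dot X\hat\beta)\big\},\qquad\dot\eta=\dot X\hat\beta+X\dot\beta,$$
$$\ddot\beta=-\frac1nK\big\{2\dot X^\top(\ell''\dot\eta)+2X^\top(\ell''\,\dot X\dot\beta)+X^\top(\ell'''\dot\eta^2)\big\},\qquad\ddot\eta=2\dot X\dot\beta+X\ddot\beta .$$
Thus $\dot\beta=\tilde O(n^{-1/2})$ and $\dot\eta=\tilde O(1)$.

Let $S=n^{-1}\sum_ih(w_i,\eta_i)$. Put $h_k=(\partial_kh(w_i,\eta_i))_i$ and $v_k=X_k^\top h_k/n$. Since $h$ is held-out, its derivatives at the data are $\tilde O(1)$. Hence $v_k=\tilde O(1)$ and $\dot S=\tilde O(n^{-1/2})$. Also
$$\ddot S=\frac1n\sum_i\nabla^2h(w_i,\eta_i)[\dot\eta_i,\dot\eta_i]+\sum_k\Big\{\frac2nh_k^\top\dot X\dot\beta_k+v_k^\top\ddot\beta_k\Big\}.$$
These bounds show that every term is $\tilde O(n^{-1})$, except the one containing $\ell'''$. That term is at most $Cn^{-1}\|\dot\eta\|^2\max_i|x_i^\top Kv|$.

Let $v^{(i)}$ be $v$ computed with observation $i$ deleted from the sum and from all fits. Lemma B.1(a) gives $v-v^{(i)}=\tilde O(n^{-1/2})$. By Lemma B.1(c),
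$$|x_i^\top Kv|\le|x_i^\top K^{(i)}v^{(i)}|+\|K^{(i)}x_i\|\,\|v-v^{(i)}\|+\tilde O(1)=\tilde O(1).$$
Therefore $\ddot S=\tilde O(n^{-1})$. Multiplying by $\sqrt n$ proves both bounds. ∎

## Appendix E. Proof of Lemma A.1

We use the standard fact that, for $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie in $[\sqrt N-\sqrt m-s,\sqrt N+\sqrt m+s]$ with probability at least $1-2e^{-s^2/2}$. Applied to $G$ or its transpose, it gives $\|X\|\le C\sqrt n$. Averages of independent variables with bounded moments of every order are within any fixed distance of their means with overwhelming probability. All statements below hold with overwhelming probability.

**Curvature.** We follow the subset argument of [22]. Let $I_0$ be the training set of a fit. We claim that, for some $\delta,c>0$ and every $I\subset I_0$ with $|I_0\setminus I|\le\delta n$,
$$n^{-1}\|X_I\beta\|^2+\lambda\|\beta_{\rm slope}\|^2\ge c\|\beta\|^2\quad\text{for all }\beta.\tag{20}$$

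The matrix $n^{-1}\sum_{I_0}\tilde z_i\tilde z_i^\top$ is uniformly positive definite. Deleting $\delta n$ terms changes it by at most $(\delta n^{-1}\sum_i\|\tilde z_i\|^4)^{1/2}$. For small $\delta$, it follows that
$$n^{-1/2}\|X_I\beta\|\ge c\|\alpha\|-C\|u\| .$$
It remains to bound the left side of (20) below by $c\|u\|^2$. This is immediate if $\lambda>0$.

If $\lambda=0$, then (A3) gives $|I|\ge p+c'n$ for small $\delta$; for the logistic fit, note that the infimum in (A3) is at most $1/2$. Condition on $\mathbf w$, and project the columns of $G_I$ orthogonally to the columns formed by the $\tilde z_i$. The result is a standard Gaussian matrix with at least $|I|-d-1$ rows. Its least singular value is at least $c\sqrt n$, except with probability $2e^{-c''n}$, where $c''$ does not depend on $\delta$. For small $\delta$, a union bound over $I$ proves (20).

For least squares, (20) is the Hessian bound. Since $\|\nabla L(0)\|\le C$, it also bounds the minimizer. For the logistic loss, take $\beta$ in any fixed ball. Then $\|X\beta\|^2\le Cn$, so all but $\delta n/2$ of the values $|x_i^\top\beta|$ are bounded by a constant. On those indices $\ell''$ is bounded below, and (20) gives the Hessian bound. Both arguments allow two further deletions.

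**Bounded logistic fits.** Put $Y_i=2A_i-1$ and $\mathcal L(\beta)=n^{-1}\sum_{I_0}(-Y_ix_i^\top\beta)_+$. We have $L\ge\mathcal L$ and $L(0)\le\log2$.

If $\lambda>0$, the penalty bounds the slope on $\{L\le\log2\}$. Each arm has at least $cn$ members, so $\mathcal L(\beta)\ge c|\beta_{\rm intercept}|-C\|\beta_{\rm slope}\|$. This bounds the intercept too.

If $\lambda=0$, it suffices to show that $\mathcal L\ge c$ on the unit sphere. We use Gordon's inequality in the form [16, Theorem 3(i)]. For compact index sets, a continuous function $\phi$, a standard Gaussian matrix $G$ and independent standard Gaussian vectors $\mathbf Z,\mathbf Z'$,
$$\mathbb P\Big(\min_u\max_v\{v^\top Gu+\phi(u,v)\}<t\Big)\le2\,\mathbb P\Big(\min_u\max_v\{\|u\|v^\top\mathbf Z+\|v\|u^\top\mathbf Z'+\phi(u,v)\}\le t\Big).$$

Fix $\alpha$ and $s\ge0$ with $\|\alpha\|^2+s^2=1$. In the limiting population, put $U=(sZ-Y\tilde z^\top\alpha)_+$, and let $r$ be the fold proportion. Then $r\,\mathbb EU^2>\kappa s^2$. For $s>0$ this follows from (A3), and for $s=0$ from positivity of $\pi_0$ and $\pi_1$. By compactness, there is an $M$ such that
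$$m:=\{r\,\mathbb E(U\wedge M)^2\}^{1/2}\ge\sqrt\kappa\,s+c$$
for all such $(\alpha,s)$.

Condition on $\mathbf w$, so that the vectors $-Y_ig_i$ are standard Gaussian. Write $n\mathcal L$ as a maximum over $v\in[0,1]^{I_0}$, and apply Gordon's inequality on $\{\|u\|=s\}$. In the auxiliary problem, choose $v_i=(U_i\wedge M)/M$, where $U_i=(s\mathbf Z_i-Y_i\tilde z_i^\top\alpha)_+$. Up to any fixed error, its value divided by $n$ is at least
$$m(m-\sqrt\kappa\,s)/M\ge c^2/M .$$
Thus $\min_{\|u\|=s}\mathcal L(\alpha,u)\ge c^2/(2M)$ with overwhelming probability.

The function $\mathcal L$ is Lipschitz with a bounded constant, so a finite net of pairs $(\alpha,s)$ gives a positive lower bound on the whole sphere. The same proof applies after deleting any two observations. A union bound over these deletions completes the proof. ∎
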